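# Minimax Bias of Monte Carlo Tree Search at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bias of depth-$H$ Monte Carlo Tree Search (MCTS) in a Markov decision process (MDP) with $K$ actions and discount factor $\gamma$. Shah, Xie and Xu bounded the bias after $n$ simulations by $\gamma^H\varepsilon_0+O(n^{-1/2})$, where $\varepsilon_0$ is the error of the leaf evaluator. The hidden constant depends on the depth and on the gaps between action values.

For $K\gamma^2\ne1$ and any $L\in[1,n]$, we give a search whose bias is at most $\gamma^H\varepsilon_0+O\big(\max\{1,(\gamma\sqrt K)^H\}/\sqrt{nL}\big)$. The constant depends on neither the depth nor the gaps, and the root mean squared error is at most $e^{2L}$ times this bound. We prove a matching lower bound against all adaptive algorithms. At $L=n$, order $K^{H/2}$ simulations secure, in expectation, the benefit of a tree with $K^H$ leaves. When the depth is free, the minimax bias has the order of the square of the minimax root mean squared error. Combined with supervised learning, the search learns a Lipschitz value function on $[0,1]^d$ from $O(\varepsilon^{-(d+2)}\ln(1/\varepsilon))$ transitions.

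## 1. Introduction

MCTS estimates the value of a state by simulating action sequences and scoring their endpoints with an approximate value function. When it is combined with supervised learning, the outputs of many searches serve as training labels. Averaging removes the noise in these labels but retains their bias.

The main theorem of Shah, Xie and Xu (2019) bounds this bias. For deterministic transitions and a polynomial exploration bonus, it states that

$$\big|\mathbb E[\hat V_n(s)]-V^*(s)\big|\le\gamma^H\varepsilon_0+O(n^{-1/2}).\tag{1}$$

Their proof takes the best action at every node to be unique. Both the constant in (1) and the tuning of the algorithm depend on the smallest gap in the tree. This matters for learning, because over a continuum of root states the gaps need not be bounded below. We ask three questions:

- How small can the second term of (1) be, uniformly over all MDPs?
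- How must that term grow with the depth?
- What does a smaller bias cost in variance?

### 1.1. Our contributions

We answer all three up to constants depending on $K$ and $\gamma$. The exception is the critical case $K\gamma^2=1$, where a factor polynomial in $H$ remains.

**A gap-free bound with optimal dependence on depth.** Theorem 1 replaces the second term of (1) by $O(\max\{1,(\gamma\sqrt K)^H\}/\sqrt{nL})$. At $L=1$, this strengthens (1) to a gap-free bound on the root mean squared error (RMSE). At $L=n$, the rate is $1/n$, and the bound is informative even when almost all leaves go unvisited.

**A matching lower bound.** Theorem 2 shows that no adaptive algorithm improves on this trade-off. Let $\alpha=\min\{1/2,\ln(1/\gamma)/\ln K\}$. With the depth free, the minimax RMSE is $\Theta(n^{-\alpha})$ and the minimax bias is $\Theta(n^{-2\alpha})$.

**Search by a single random walk.** Maximizing level by level loses a constant factor at each level. We instead run one reversible walk on the whole tree and weight its returns to the root by the coefficients of a polynomial (Theorem 4).

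**A consequence for learning.** Theorem 3 lowers the sample complexity $O(\varepsilon^{-(d+4)}\ln^5(1/\varepsilon))$ of Shah et al. to the order of their lower bound.

Our algorithm is not an upper-confidence rule, and its numerical constants are large. We count simulations rather than arithmetic. At $L=n$ the worst-case variance is exponentially large, as Theorem 2 shows it must be. Corollary 2 confines large variance to instances with near-ties.

### 1.2. Related work

Kocsis and Szepesvári (2006) claimed bias $O(\ln n/n)$ for their algorithm UCT. Shah et al. (2019) identified a gap in that argument and proved (1). Dam et al. (2024) and Tran et al. (2026) obtain the rate $n^{-1/2}$ for stochastic trees and graphs. Chang (2024) obtains $O(\ln n/n)$ by running UCB1 on the set of policies, with a constant that sums the inverse gaps of all suboptimal policies. Depth is a serious obstacle for index rules: a polynomial bonus can require a number of simulations doubly exponential in the depth (Coquelin and Munos 2007, Orseau and Munos 2024).

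The exponent $\alpha$ and the threshold $K\gamma^2=1$ come from the simple-regret analysis of Bubeck and Munos (2010). To our knowledge, the exponent $2\alpha$ for bias is new.

Debiasing a nonsmooth functional by polynomial approximation goes back to Lepski et al. (1999) and Cai and Low (2011). For a fixed number of arms, the order $1/n$ is what Bernstein's approximation rate for $|x|$ suggests. Our contribution is the joint dependence on budget, tree and variance under adaptive sampling. Derumigny and Schmidt-Hieber (2023) prove bias–variance lower bounds in other models. Randomized debiasing (Rhee and Glynn 2015) uses an unbounded random budget, whereas our budget is a hard cap.

Although our algorithm is classical, it borrows several ideas from quantum computing:

- detection through electrical networks (Belovs 2013);
- Chebyshev acceleration of reversible chains (Apers and Sarlette 2019);
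- representing costly subroutines by long paths (Jeffery 2022);
- verification at increasing confidence (Høyer et al. 2003);
- sampling with signed weights (Pashayan et al. 2015).

The square root of the number of leaves parallels quantum best-arm identification (Wang et al. 2021) and the approximate degree of OR (Nisan and Szegedy 1994). Our lower bound adapts the symmetrization argument for the latter. Huang and Viola (2022) study a Boolean analogue of our trade-off.

For learning, the exponent $d+2$ is known up to logarithms under other assumptions, for example for nearest-neighbor Q-learning (Zhao and Lai 2023).

### 1.3. Organization

Section 2 gives the model. Section 3 presents the search and its guarantees, and Section 4 applies it to learning. Section 5 describes the random-walk test behind the search. Sections 6–8 prove the upper bounds, and Appendix A proves the lower bound.

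## 2. Setup and Problem Statement

### 2.1. Formal Setup

**Assumption 1.** There are $K\ge2$ actions and $\gamma\in(0,1)$. Rewards lie in $[-R_{\max},R_{\max}]$ and are drawn independently given the state and action. Action $a$ leads from state $s$ to a single state $s\circ a$.

Let $V^*$ be the optimal value function and $V_{\max}=R_{\max}/(1-\gamma)$. We are given an evaluator $\hat V$ with $\|\hat V-V^*\|_\infty\le\varepsilon_0$. We clip it to $[-V_{\max},V_{\max}]$, which cannot increase its error.

A *simulation* plays $H$ actions from the root $s$. It reveals the rewards, the states, and the value of $\hat V$ at depth $H$. The letters $C$ and $c_0$ denote positive universal constants that may change between lines.

### 2.2. Value Function Iteration

Write $r(s,a)$ for the mean reward. Set $V^{(0)}=\hat V$ and $V^{(h)}(s)=\max_a\{r(s,a)+\gamma V^{(h-1)}(s\circ a)\}$. Then $|V^{(h)}|\le V_{\max}$, and by contraction

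$$\|V^{(H)}-V^*\|_\infty\le\gamma^H\varepsilon_0.\tag{2}$$

### 2.3. Signed Procedures

A *signed procedure* runs simulations and returns a bounded pair $(Y,w)$ such that, for every MDP, $B\mapsto\mathbb E[w\mathbb 1\{Y\in B\}]$ is a probability measure. We call this measure the *virtual law* and write $\tilde{\mathbb E}$ for expectation under it. The weight $w$ may be negative.

For $\kappa\in[1,\infty]$, the *cost* of the procedure is the supremum, over all runs, of

$$(\text{number of simulations})+\kappa\max\{0,\ln|w|\},\qquad\text{with }\infty\cdot0=0.$$

If $\kappa=\infty$ and the cost is finite, then $|w|\le1$ and $\mathbb Ew=1$, so $w=1$ almost surely.

Let $\varphi(x)=\min\{x^2,\sqrt\kappa\,x\}$. Since $\varphi(x)/x$ is nondecreasing,

$$\varphi(x)+\varphi(y)\le\varphi(x+y),\qquad a\varphi(x)\le\varphi(ax)\quad(a\ge1).\tag{3}$$

An unknown number $v$ has *price* $c$ if, for every $\kappa$ and every accuracy $\varepsilon>0$, some signed procedure of cost at most $\varphi(c/\varepsilon)$ satisfies $\tilde{\mathbb E}(Y-v)^2\le\varepsilon^2$. The procedure may not depend on the unknown MDP.

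## 3. Monte Carlo Tree Search with Signed Weights

### 3.1. Algorithm

Section 7 shows that $V^{(H)}(s)$ has price $c=V_{\max}\Gamma_H$, where

$$\Gamma_H=C_{K,\gamma}\cdot\begin{cases}1,&K\gamma^2<1,\\ H^4,&K\gamma^2=1,\\ (\gamma\sqrt K)^H,&K\gamma^2>1,\end{cases}$$

and $C_{K,\gamma}\ge1$ depends only on $K$ and $\gamma$. The procedure attaining this price narrows an interval by the tests of Section 5. The search calls it twice.

**Algorithm 1.** *Input: root $s$, depth $H$, budget $n$, and $L\in[1,n]$.*

1. Estimate $V^{(H)}(s)$ with $\kappa=\infty$ and accuracy $\varepsilon_1=c\sqrt{2/n}$. Call the result $Y_0$.
2. Independently, estimate it with $\kappa=n/L$ and accuracy $\varepsilon_2=2c/\sqrt{nL}$. Call the result $(Y,w)$.
3. Let $\Pi$ be the projection onto $[Y_0-\tau,Y_0+\tau]$, where $\tau=\varepsilon_1\sqrt L$.
4. Output $\hat V_n(s)=Y_0+w(\Pi Y-Y_0)$.

### 3.2. Analysis

**Theorem 1.** *Under Assumption 1, for all $s$, $H\ge1$ and $1\le L\le n$, Algorithm 1 uses at most $n$ simulations and satisfies*

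$$\big|\mathbb E\hat V_n(s)-V^{(H)}(s)\big|\le\frac{3V_{\max}\Gamma_H}{\sqrt{nL}},\qquad\big\|\hat V_n(s)-V^{(H)}(s)\big\|_2\le\frac{3e^LV_{\max}\Gamma_H}{\sqrt n}.$$

*Hence, relative to $V^*(s)$, its bias is at most*

$$b=\gamma^H\varepsilon_0+\frac{3V_{\max}\Gamma_H}{\sqrt{nL}},$$

*and its RMSE is at most $e^{2L}b$.*

A screening stage removes the factor $e^L$ when one path is clearly best. The *value* of a path is its mean discounted return, including the leaf evaluation.

**Corollary 2.** *Fix $K,\gamma,H,R_{\max}$. Let $n\ge4K^H$ and $\ln n\le L\le n/2$. Some estimator of $V^{(H)}(s)$ uses $n$ simulations and has bias $O(1/\sqrt{nL})$ on every MDP. Its RMSE is $O(n^{-1/2})$ whenever the best path leads all others by at least $16V_{\max}\sqrt{K^HL/n}$.*

For example, $L=n/\ln^2n$ gives bias $O(\ln n/n)$ uniformly. It also gives RMSE $O(n^{-1/2})$ on each fixed MDP with a unique best path.

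The dependence on $n$ and $L$ extends beyond deterministic MDPs.

**Proposition 1.** *Suppose each state–action pair has at most $B$ successors, whose identities and probabilities are unknown, and simulations may start from any state already seen. States may be marked as maximizing or minimizing. Then Theorem 1 holds for the corresponding Bellman operator, with $\Gamma_H=(CB^2\sqrt K)^H$.*

### 3.3. Minimax Lower Bound

Let $\mathcal M_h$ be the following family of MDPs. States are action sequences, and $\hat V\equiv0$. All rewards vanish except at step $h$. After the $i$th action sequence of length $h$, the reward is $\pm R_{\max}$ with mean $R_{\max}\mu_i$, where $\mu\in[-1,1]^{K^h}$.

**Theorem 2.** *Let $1\le L\le n$. Suppose an adaptive, randomized algorithm uses at most $n$ simulations, of any depth, and estimates $V^*(s)$ with bias at most $b$ throughout $\mathcal M_h$. If $L<n$, suppose also that its RMSE is at most $e^{2L}b$ throughout $\mathcal M_h$. Then*

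$$b\ge c_0R_{\max}\gamma^{h-1}\min\Big\{1,\sqrt{\frac{K^h}{nL}}\Big\}.$$

For $h\le H$ the evaluator is exact at depth $H$, so a depth-$H$ search would see the same data if $\varepsilon_0$ were zero. Thus the second term of Theorem 1 is optimal when $K\gamma^2<1$ (take $h=1$). It is also optimal when $K\gamma^2>1$ and $nL\ge K^H$ (take $h=H$).

The first term is necessary for $\varepsilon_0\le V_{\max}$. With $\hat V\equiv0$ and zero rewards through step $H$, the search cannot tell whether all later rewards equal $(1-\gamma)\varepsilon_0$ or its negative.

**Corollary 3.** *Let $K\gamma^2\ne1$, let $\hat V\equiv0$, and let the algorithm choose its depth. The infimum of those $b$ for which bias at most $b$ and RMSE at most $e^{2L}b$ are achievable on all MDPs is $\Theta((nL)^{-\alpha})$, uniformly in $1\le L\le n$. With no constraint on the RMSE, the minimax bias is $\Theta(n^{-2\alpha})$.*

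## 4. Reinforcement Learning through Search and Supervised Learning

### 4.1. Learning Policy

**Assumption 2.** The state space is $[0,1]^d$, and $V^*$ is Lipschitz with a known constant.

Fix $\varepsilon\in(0,1/2)$, $L\in[1,1/\varepsilon]$, and the least $H$ with $\gamma^H\le1/8$. Start from $V_0=0$. For $k=1,\dots,J=\lceil\log_2(2/\varepsilon)\rceil$, do the following.

1. Partition the state space into $O(2^{kd})$ cubes, on each of which $V^*$ varies by at most $2^{-k}V_{\max}/4$.
2. Set $L_k=\min\{L,2^k\}$ and $n_k=\lceil(48\Gamma_H)^24^k/L_k\rceil$. A *label* for a cube is the average of $\lceil L_ke^{2L_k}\rceil$ independent runs of Algorithm 1 at its center, with evaluator $V_{k-1}$ and parameters $n_k,L_k$.
3. On each cube, let $V_k$ be the median of $N$ independent labels, clipped to $[-V_{\max},V_{\max}]$.

### 4.2. Finite-Sample Analysis

**Theorem 3.** *Under Assumptions 1 and 2, a suitable odd $N=O(\ln(1/\varepsilon))$ gives $\mathbb E\|V_J-V^*\|_\infty\le\varepsilon V_{\max}$. Each search uses $O(\varepsilon^{-2}/L)$ simulations. The total number of transitions is $O(e^{2L}\varepsilon^{-(d+2)}\ln(1/\varepsilon))$.*

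The constants depend on $K,\gamma,d,R_{\max}$ and the Lipschitz constant. At $L=1$, the total matches Proposition 1 of Shah et al. (2019), including the logarithm. Larger $L$ gives shorter searches but needs more of them.

## 5. Testing a Noisy Tree by Random Walk

Consider a complete $M$-ary tree of depth $h$, with $M\ge2$. Each node $z$ at level $j\ge1$ carries an unknown number $v(z)$ of price $c_j>0$. Let $v^*$ be the largest sum along a root-to-leaf path, and assume $|v^*|\le1$. Give level $j$ the *rank*

$$k_j=1+\lfloor(h-j)\log_2M\rfloor.$$

The ranks are distinct positive integers.

A *$(t,\Delta)$-test* for a number $v$ is a signed procedure with output in $\{0,1\}$. The virtual probability of $0$ must be at least $3/4$ if $v\le t-\Delta$, and at most $1/4$ if $v\ge t+\Delta$.

### 5.1. Algorithm

A *network* is a connected, locally finite graph with a root $o$ and positive edge conductances. Its random walk chooses edges in proportion to conductance. The resistance of a path is the sum of its reciprocal conductances.

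**The return test.** This test distinguishes networks of total conductance at most $\mathsf G$ from networks with an infinite simple path from $o$ of resistance at most $\mathsf R$. We require $\mathsf G\mathsf R\ge1$, and that the edges at $o$ have total conductance at most $38\mathsf G$. Given a unit $\eta\in(0,1]$, set

$$D=40\eta\sqrt{\mathsf G\mathsf R},\quad\bar\kappa=\min\{\kappa,D^2\},\quad m=\lceil\bar\kappa/\eta^2\rceil,\quad\ell=\lceil D/\sqrt{\bar\kappa}\rceil.$$

Since $\eta^2\le\bar\kappa\le D^2$ and $\varphi(D)=D\sqrt{\bar\kappa}$, we have

$$m\ell^2\ge1600\,\mathsf G\mathsf R,\quad\eta^2m\le2\bar\kappa,\quad\bar\kappa\ell\le2\varphi(D),\quad\kappa(\ell-1)\le\varphi(D).\tag{4}$$

With $T_\ell$ the Chebyshev polynomial of degree $\ell$, define

$$q(u)=\frac{1-T_\ell(u^m)}{m\ell^2(1-u)}=\sum_{i=0}^{m\ell-1}q_iu^i.$$

**Algorithm 2.**

1. Add a loop at $o$ that brings the total conductance at $o$ to $38\mathsf G$.
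2. Run the walk $Z_0=o,\dots,Z_{m\ell-1}$.
3. Compute $S=\sum_iq_i\mathbb 1\{Z_i=o\}$, $S'=0.01+0.98S$ and $W=|S'|+|1-S'|$.
4. With probability $|S'|/W$, return $(0,W\operatorname{sgn}S')$. Otherwise return $(1,W\operatorname{sgn}(1-S'))$.

If the walk calls other signed procedures, their weights multiply the returned weight.

**Tasks.** Fix $t$ and $\Delta$. An *order-$i$ estimate* of a level-$j$ node is the median of $32i+1$ estimates of accuracy $\Delta/(4k_j^2)$. There are two kinds of task.

- *Storing* a level-$j$ node draws and records one order-$k_j$ estimate. This task has size $x_j=132k_j^3c_j/\Delta$.
- *Check $i$* of a leaf, for $i=1,2,\dots$, draws fresh order-$i$ estimates of the nodes on its path that have rank at most $i$. It uses stored estimates for the other nodes, and *passes* if the sum exceeds $t$. This task has size $x_i'=132\,i\sum_{j:k_j\le i}k_j^2c_j/\Delta$.

By (3), a task of size $x$ costs at most $\varphi(x)$. Let $\eta>0$ be the minimum of $1$ and all the sizes. Put $\lambda_j=\lceil x_j/\eta\rceil$ and $\lambda_i'=\lceil x_i'/\eta\rceil$.

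**The network.** A *corridor* is a path whose edges have equal conductance. Join each level-$j$ node to its parent by a corridor of $2\lambda_j$ edges of conductance $M^{-j/2}$.

Below each leaf, attach corridors $i=1,2,\dots$ in series. Corridor $i$ has $2\lambda_i'$ edges of conductance $2^{i/2}M^{-h/2}$. It is present exactly when checks $1,\dots,i-1$ of that leaf pass.

Each corridor thus corresponds to one task, which we execute when the walk first reaches the corridor's far end. This reveals all that is needed to continue the walk.

**The tree test.** Run Algorithm 2 on this network, with

$$\mathsf R=2\sum_{j=1}^h\lambda_jM^{j/2}+2M^{h/2}\sum_{i\ge1}\lambda_i'2^{-i/2},\qquad\mathsf G=50\mathsf R.$$

A task whose corridor has $2\lambda$ edges has *load* $\min\{y^2,y\}$, where $y=\lambda/\sqrt m$. If executing a task would bring the total load above $18\ell$, halt the walk instead and compute $S$ from the steps so far.

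### 5.2. Analysis

**Theorem 4.** *There is a universal constant $A\ge1$ with the following properties.*

*A. Means: the mean of a $[-1,1]$-valued variable that can be sampled with one simulation has price $A$.*

*B. Trees: $v^*$ has price $A\sum_{j=1}^hk_j^3M^{j/2}c_j$. In particular, when $h=1$ it has price $A\sqrt M\,c_1$.*

## 6. Proof of Theorem 4

We use four lemmas, proved in Sections 6.1–6.4.

**Lemma 1.** *Suppose an algorithm makes boundedly many calls to signed procedures, each with fresh randomness, and reads their outputs but not their weights. Let $w$ be the product of these weights. For any bounded result $Z$, $\mathbb E[wZ]$ equals the expectation of $Z$ in the ideal run, where each call returns a fresh draw from its virtual law.*

We may therefore analyze compositions in the ideal run, and we use $\tilde{\mathbb E}$ there too. Costs are subadditive under composition.

**Lemma 2.** *We have $\sum_iq_i=1$ and $\sum_i|q_i|\le3^{\ell-1}$. On any fixed network, without halting, $0\le\mathbb ES\le1$. If the total conductance, excluding the loop, is at most $\mathsf G$, then $\mathbb ES\ge0.95$. If some infinite simple path from $o$ has resistance at most $\mathsf R$, then $\mathbb ES\le0.05$.*

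**Lemma 3.** *For any fixed outcomes of all tasks, the tree test halts early with probability at most $e^{-5.5\ell}$.*

**Lemma 4.** *Suppose $v\in[-1,1]$ has a $(t,\Delta)$-test of cost at most $\varphi(c/\Delta)$ for all $\kappa$, $|t|\le1$ and $0<\Delta\le1/2$. Then $v$ has price $Cc$.*

The numbers $S$ and $1-S$ are complementary subsums of the $q_i$, so $W\le3^{\ell-1}$. By (4), this weight adds at most $2\varphi(D)$ to the cost. Algorithm 2 gives the outputs $0$ and $1$ virtual masses $\tilde{\mathbb E}S'$ and $1-\tilde{\mathbb E}S'$. It is therefore a signed procedure whenever $\tilde{\mathbb E}S'\in[0,1]$.

**Establishing Part A.** Let $X\in[-1,1]$ have mean $v$. Put $p=1/2+(v-t)/8\in[1/4,3/4]$. Take the network on $\{0,1,\dots\}$ with root $0$ and conductance $(p/(1-p))^x$ on the edge $\{x,x+1\}$.

Away from the root, the walk steps up with probability $p$. We realize such a step by sampling $X$ and moving up with probability $1/2+(X-t)/8$. Steps from the root need no sample.

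If $v\le t-\Delta$, the total conductance is $(1-p)/(1-2p)\le3/\Delta$. If $v\ge t+\Delta$, the total resistance is $p/(2p-1)\le3/\Delta$. By Lemma 2, Algorithm 2 with $\mathsf G=\mathsf R=3/\Delta$ and $\eta=1$ is a $(t,\Delta)$-test. Its cost is at most $m\ell+2\varphi(D)\le6\varphi(120/\Delta)$. Lemma 4 gives Part A.

**Establishing Part B: correctness.** In the ideal run, we may draw all estimates in advance. Call an estimate at level $j$ *wrong* if its error exceeds $\Delta/(2k_j^2)$. By the Chebyshev and Hoeffding inequalities, an order-$i$ estimate is wrong with probability at most $e^{-4i}$. Since the ranks are distinct, check $i$ of a given leaf uses a wrong estimate with probability at most

$$ie^{-4i}+\sum_{k>i}e^{-4k}\le2ie^{-4i}.$$

Otherwise its sum has error at most $\sum_k\Delta/(2k^2)<\Delta$.

Suppose $v^*\ge t+\Delta$. All checks of an optimal leaf then pass with probability at least $1-\sum_i2ie^{-4i}\ge0.96$. In that event the network has an infinite path of resistance $\mathsf R$.

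Suppose $v^*\le t-\Delta$. Corridor $i$ below any leaf is then present with probability at most $2^{1-i}$. The expected total conductance is at most

$$\sum_jM^j\cdot2\lambda_jM^{-j/2}+M^h\sum_i2^{1-i}\cdot2\lambda_i'2^{i/2}M^{-h/2}\le2\mathsf R.$$

By Markov's inequality, the total conductance is at most $\mathsf G$ with probability at least $0.96$.

By Lemmas 2 and 3, halting changes $\tilde{\mathbb E}S$ by at most $3^{\ell-1}e^{-5.5\ell}<0.005$. Hence $\tilde{\mathbb E}S\in[-0.005,1.005]$ for every MDP, and so $\tilde{\mathbb E}S'\in[0,1]$. Moreover, $\tilde{\mathbb E}S\le0.095$ in the first case and $\tilde{\mathbb E}S\ge0.907$ in the second. The procedure is thus a $(t,\Delta)$-test.

**Establishing Part B: cost.** By (4), a task with $y=\lambda/\sqrt m$ costs at most $\varphi(\eta\lambda)\le\varphi(\sqrt{2\bar\kappa}\,y)$.

- If $\bar\kappa=\kappa$, this is at most $2\bar\kappa\min\{y^2,y\}$.
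- If $\bar\kappa<\kappa$, then $\ell=1$ and every executed task has $y\le18$. Its cost is at most $2\bar\kappa y^2\le36\bar\kappa\min\{y^2,y\}$.

The total load never exceeds $18\ell$, so the test costs at most $648\bar\kappa\ell+2\varphi(D)\le C\varphi(D)$.

It remains to bound $D=40\sqrt{50}\,\eta\mathsf R$. We have $\eta\lambda_j\le2x_j$ and $\eta\lambda_i'\le2x_i'$. Since $2^{k_j}\ge M^{h-j}$,

$$M^{h/2}\sum_{i\ge k_j}i2^{-i/2}\le Ck_jM^{h/2}2^{-k_j/2}\le Ck_jM^{j/2}.$$

Exchanging the sums over $i$ and $j$ gives $D\le C\sum_jk_j^3M^{j/2}c_j/\Delta$. Now (3) and Lemma 4 give Part B. ∎

### 6.1. Proof of Lemma 1

Pad with trivial calls so that the number of calls is fixed. Replace the calls by ideal draws one at a time, starting with the last. Given the history before the call being replaced, the expected result of the ideal continuation is a bounded function $g(Y)$ of that call's output. For the call's weight $w'$, we have $\mathbb E[w'g(Y)]=\tilde{\mathbb E}g(Y)$ by definition. Each replacement therefore preserves the expectation. ∎

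### 6.2. Proof of Lemma 2

The Fejér kernel identity gives

$$q(u)=\Big(\frac1{\ell^2}\sum_{a,b=0}^{\ell-1}T_{|a-b|}(u^m)\Big)\Big(\frac1m\sum_{i=0}^{m-1}u^i\Big).$$

Hence $q(1)=1$. By the recurrence $T_{k+1}=2uT_k-T_{k-1}$, the absolute coefficients of $T_k$ sum to at most $3^k$. This proves the coefficient bound. The two expressions for $q$ also show that

$$0\le q(u)\le\min\Big\{1,\frac2{m\ell^2(1-u)}\Big\}\qquad(-1\le u\le1).$$

Let $\pi(z)$ be the total conductance at $z$. The transition operator $P$ is a self-adjoint contraction on $L^2(\pi)$. By the spectral theorem, $P^i(o,o)=\int u^i\,d\nu$ for a probability measure $\nu$ on $[-1,1]$. Thus $\mathbb ES=\int q\,d\nu\in[0,1]$.

If the total conductance is at most $\mathsf G$, then $\sum_z\pi(z)\le40\mathsf G$, and the constants are eigenvectors with eigenvalue $1$. Hence $\mathbb ES\ge\nu\{1\}\ge\pi(o)/\sum_z\pi(z)\ge0.95$.

For the last claim we use two standard facts (Lyons and Peres 2016, Chapter 2). First, $\sum_iP^i(o,o)$ equals $\pi(o)$ times the effective resistance from $o$ to infinity. Second, deleting edges cannot decrease effective resistance. Hence $\sum_iP^i(o,o)\le38\mathsf G\mathsf R$.

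Apply Fatou's lemma to $\int(1-zu)^{-1}d\nu=\sum_iz^iP^i(o,o)$ as $z\uparrow1$. This gives $\int(1-u)^{-1}d\nu\le38\mathsf G\mathsf R$. By (4), $\mathbb ES\le76/1600<0.05$. ∎

### 6.3. Proof of Lemma 3

Run the walk without halting, and put $a=m^{-1/2}$. Consider a corridor $e$ with $2\lambda_e$ edges. From its first visit to the midpoint of $e$ until it next reaches an end of $e$, the walk is simple and symmetric. Let $d_e$ be its distance from the midpoint during this period. Set $d_e=0$ before the period and $d_e=\lambda_e$ after it.

At most one corridor is in its period at any step. Each step therefore multiplies $\prod_e\cosh(ad_e)$ by at most $\cosh a$ in conditional expectation. Every executed task has completed its period, so

$$\mathbb E\prod_{e\text{ executed}}\cosh(\lambda_e/\sqrt m)\le(\cosh a)^{m\ell}\le e^{\ell/2}.$$

Since $\ln\cosh y\ge\frac13\min\{y^2,y\}$, a total load above $18\ell$ makes this product exceed $e^{6\ell}$. Markov's inequality completes the proof. ∎

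### 6.4. Proof of Lemma 4

If $\varepsilon\ge1$, output $0$. Otherwise let $J$ be the least integer with $d_0:=2(3/4)^J\le\varepsilon/2$. Then $d_0>3\varepsilon/8$. Put $d_r=d_0(4/3)^r$.

Start from $[-1,1]$. For $r=J,\dots,1$, the current interval has length $d_r$. Take the majority of $8r+1$ tests at its midpoint, with $\Delta=d_r/4$. Discard the lowest quarter if the majority is $1$, and the highest quarter otherwise. Finally, output the midpoint $Y$ of the last interval.

In the ideal run, round $r$ discards $v$ with probability at most $e^{-r}$, and in that event $|Y-v|\le d_r$. Therefore

$$\tilde{\mathbb E}(Y-v)^2\le d_0^2\sum_{r\ge0}\Big(\frac{16}{9e}\Big)^r\le3d_0^2\le\varepsilon^2.$$

By (3), the cost is at most $\sum_r9r\,\varphi(4c/d_r)\le\varphi(Cc/\varepsilon)$. ∎

## 7. Analysis of the Search and Proof of Theorem 1

Rescale so that $V_{\max}=1$. If $v$ and $v'$ have prices $c$ and $c'$, then $av$ has price $|a|c$. Also $v+v'$ has price $2(c+c')$: estimate each to accuracy $\varepsilon/2$ and use (3).

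### 7.1. The Price of the Root Value

Give a level-$j$ node of the search tree the mean reward of its incoming edge, multiplied by $\gamma^{j-1}$. At a leaf, add $\gamma^H\hat V$. Each of these numbers is $\gamma^{j-1}$ times the mean of a $[-1,1]$-valued variable, so it has price $A\gamma^{j-1}$. The largest path sum is $V^{(H)}(s)$. With $\theta=\gamma\sqrt K$, Theorem 4 gives it the price

$$\frac{A^2}{\gamma}\,\theta^H\sum_{u=0}^{H-1}(1+u\log_2K)^3\theta^{-u}.$$

For suitable $C_{K,\gamma}$, this is at most $\Gamma_H$ when $\theta\ge1$.

For $\theta<1$, fix an integer $g\ge1$ with $2A\theta^g\le1/2$. We show by induction on $h\ge1$ that, at depth $H-h$, the value $V^{(h)}$ has price $\bar c=4A^2K^{g/2}$.

If $h\le g$, this value is a maximum of $K^h$ means and has price $A^2K^{h/2}\le\bar c$. If $h>g$, it is a maximum of $K^g$ terms, each a mean $g$-step return plus $\gamma^gV^{(h-g)}$ at the endpoint. It then has price

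$$AK^{g/2}\cdot2(A+\gamma^g\bar c)\le2A^2K^{g/2}+\bar c/2=\bar c.$$

Thus $v=V^{(H)}(s)$ has price $c=\Gamma_H$ in all cases.

### 7.2. Completing the Proof of Theorem 1

Step 1 of Algorithm 1 costs at most $(c/\varepsilon_1)^2=n/2$ and has weight $1$. Hence $\mathbb E(Y_0-v)^2\le\varepsilon_1^2$. Step 2 costs at most $\sqrt{n/L}\,c/\varepsilon_2=n/2$. The budget is therefore respected, and $|w|\le e^{L/2}$.

Since $\mathbb Ew=1$, the conditional mean of the output given $Y_0$ is $\tilde{\mathbb E}[\Pi Y]$. Projection is nonexpansive, so

$$|\Pi Y-v|\le|Y-v|+(|Y_0-v|-\tau)_+\le|Y-v|+\frac{(Y_0-v)^2}{4\tau}.$$

The bias is thus at most $\varepsilon_2+\varepsilon_1^2/(4\tau)\le3c/\sqrt{nL}$. The RMSE is at most $\varepsilon_1+e^{L/2}\tau\le2e^L\varepsilon_1\le3ce^L/\sqrt n$. The statements about $V^*(s)$ follow from (2) and $\sqrt L\le e^L$. ∎

### 7.3. Proofs of the Corollaries

*Corollary 2.* Let $M=K^H$, $k=\lfloor n/(2M)\rfloor$ and $\delta=2\sqrt{L/k}\le4\sqrt{ML/n}$. Simulate every path $k$ times. If one empirical mean leads all others by at least $2\delta$, output the average of $\lceil n/2\rceil$ fresh simulations of that path. Otherwise run Algorithm 1 with budget $\lceil n/2\rceil$.

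By Hoeffding's inequality, all empirical means have error below $\delta$, except with probability $2Me^{-2L}\le2M/n^2$. On this good event, any selected path is optimal. The bias is therefore at most $O(1/\sqrt{nL})+4M/n^2$.

If the true lead is at least $4\delta$, the best path is selected on the good event. The mean squared error is then at most $2/n+2Me^{-2L}(4+18\Gamma_H^2e^{2L}/n)=O(1/n)$. ∎

*Corollary 3.* Take $H=\max\{1,\lceil\log_K(nL)\rceil\}$. Then $\gamma^H\le(nL)^{-\alpha}$ and $K^{H/2}\le\sqrt{KnL}$, so Theorem 1 gives $b=O((nL)^{-\alpha})$. For the lower bound, apply Theorem 2 with $h=1$ if $\theta<1$ and with $h=H$ if $\theta>1$. At $L=n$, that theorem requires no bound on the RMSE. ∎

### 7.4. Proof of Proposition 1

Minima are handled by negation. It remains to price an expectation $u=\sum_yp_yv(y)$ over at most $B$ successors, where each $v(y)\in[-1,1]$ has price $c\ge A$. For $\varepsilon\ge1$, output $0$.

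Otherwise draw $N=\lceil3B/\varepsilon\rceil$ successors. The total probability of the unseen successors has $L^2$ norm at most $\sum_yp_y(1-p_y)^{N/2}\le B/N\le\varepsilon/3$. For each seen $y$, estimate $p_y$ and $v(y)$ to accuracy $\varepsilon/(3B)$ and clip both to $[-1,1]$. Output the sum of the products.

By Minkowski's inequality, the virtual RMSE is at most $\varepsilon$. Since $N\le\varphi(N)$, the cost is at most $\varphi(CB^2c/\varepsilon)$. One Bellman step therefore multiplies the price by at most $CB^2\sqrt K$. Section 7.2 applies unchanged. ∎

## 8. Proof of Theorem 3

Again let $V_{\max}=1$, and note that $n_k\ge L_k$. Condition on $V_{k-1}$. By Theorem 1, each label has bias and standard deviation at most $2^{-k}/16$ as an estimate of the $H$-step value at the cube's center. Its error is therefore at most $2^{-k}/4$ with probability at least $3/4$. The median fails to have this accuracy with probability at most $e^{-N/8}$.

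There are $O(\varepsilon^{-d})$ cubes over all rounds. For suitable $N=O(\ln(1/\varepsilon))$, all medians are accurate with probability at least $1-\varepsilon/4$. On that event, (2) gives

$$\|V_k-V^*\|_\infty\le\tfrac18\|V_{k-1}-V^*\|_\infty+\tfrac12\,2^{-k}.$$

By induction, $\|V_k-V^*\|_\infty\le2^{-k}$. The error is always at most $2$, so $\mathbb E\|V_J-V^*\|_\infty\le\varepsilon$.

Finally, $n_k=O(\max\{4^k/L,2^k\})=O(\varepsilon^{-2}/L)$. Round $k$ uses $O(e^{2L}2^{k(d+2)}N)$ transitions, and summing over $k\le J$ gives the total. ∎

## 9. Conclusion

For $K\gamma^2\ne1$, we have determined the minimax bias of tree search in deterministic MDPs as a function of budget, depth and permitted variance. The exact power of $H$ at $K\gamma^2=1$ remains open. So does the optimal dependence on depth under stochastic transitions, where Proposition 1 is sharp only in $n$ and $L$.

## Appendix A. Proof of Theorem 2

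Divide the output and $b$ by $R_{\max}\gamma^{h-1}$, and let $M=K^h$. The algorithm becomes a bandit algorithm with $M$ arms. It pulls $a_1,\dots,a_n$, observes signs $X_t$ of mean $\mu_{a_t}$, and outputs an estimate $Y$ of $\max_i\mu_i$.

Increasing $b$ preserves the hypotheses, so we may assume $b>0$. If $b>1/96$ there is nothing to prove. We assume $b\le1/96$ and show that $nLb^2\ge c_0M$.

Write $\mathbb E_0$ for expectation at $\mu=0$. Then

$$F(\mu):=\mathbb E_\mu Y=\mathbb E_0\Big[Y\prod_{t=1}^n(1+\mu_{a_t}X_t)\Big]$$

is a polynomial of degree at most $n$, which we extend to $\mathbb C^M$.

**Lemma 5.** *Let $G$ be analytic near the closed upper half of the unit disk, and let $\Lambda\ge0$. If $|G|\le1$ on $[-1,1]$ and $|G|\le e^\Lambda$ on the arc, then $|G(u)|\le e^{2\Lambda|u|}$ on the half-disk.*

*Proof.* The bounded harmonic function $\omega(u)=\frac2\pi\arg\frac{1+u}{1-u}$ equals $0$ on the diameter and $1$ on the arc. The maximum principle gives $\ln|G|\le\Lambda\omega$. Finally, $\omega(u)\le\frac4\pi\arctan|u|\le2|u|$. ∎

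**Step 1. Growth of $F$.** Let $r_0=\frac14\sqrt{L/n}$. We claim that

$$|F(z)|\le5r\,e^{32r\sqrt{nL}}\qquad\text{whenever }\|z\|_\infty\le r\text{ and }b\le r\le r_0.\tag{5}$$

Write $z=x+iy$, and set

$$f(u)=F\big(x+u(r_0/r)y\big),\qquad G(u)=\frac{f(u)}{2r-ir_0u}.$$

On $[-1,1]$ we have $|f(u)|\le2r+r_0|u|$, so $|G|\le\sqrt2$. The denominator has no zero in the upper half-plane, and on the arc its modulus is at least $\max\{2r,r_0\}$. We show that $|G|\le e^{4L}$ on the arc.

Suppose $L<n$. The argument $x'+iy'$ of $F$ has $\|x'\|_\infty\le2r_0\le1/2$ and $\|y'\|_\infty\le r_0$. Each likelihood factor therefore has modulus at most $\sqrt{1+4r_0^2}$ times its value at $x'$. Hence

$$|f(u)|\le e^{2nr_0^2}\,\mathbb E_{x'}|Y|\le e^{L/8}(e^{2L}b+2r_0),$$

and $|G|\le e^{L/8}(e^{2L}/2+2)\le e^{4L}$.

Suppose $L=n$, so that $r_0=1/4$. Then $|f|\le1$ on $[-1,1]$, and the Chebyshev coefficients of $f$ have modulus at most $2$. Since $|T_k|\le3^k$ on the unit disk, $|G|\le4\cdot3^{n+1}\le e^{4L}$.

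We have $F(z)=3r\,G(ir/r_0)$. Lemma 5 applied to $G/\sqrt2$ now proves (5).

**Step 2. Two arms.** Let $r=1/(4\sqrt{nL})\le r_0$, and suppose $b\le r$. Put $f(\zeta)=F(\zeta,-\zeta,0,\dots,0)$. The function $f(\zeta)+f(-\zeta)-2f(0)$ vanishes to second order at $0$. By (5), its modulus is at most $20e^8r$ on $|\zeta|\le r$. The bias bound and Schwarz's lemma give

$$2x-4b\le20e^8x^2/r\qquad(0\le x\le r).$$

Taking $x=r/(20e^8)$ yields $b\ge x/4$. Whether or not $b\le r$, we conclude that

$$nLb^2\ge c_0.\tag{6}$$

**Step 3. Symmetrization.** Let $\delta=8b$. Set each $\mu_i$ independently to $\delta$ with probability $p$, and to $0$ otherwise. The average of $F(\mu)$ is a polynomial $g(p)$. On $[0,1]$ it is within $b$ of $\delta(1-(1-p)^M)$. Hence $|g|\le9b$ there, and $g(1/M)-g(0)\ge3b$.

Suppose that, for some $\rho\in(0,1]$ and $\Lambda\ge1$,

$$|g(p)|\le9be^\Lambda\qquad(p\in\mathbb C,\ |p|\le\rho).\tag{7}$$

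Lemma 5 applied to $g(\rho u^2)/(9b)$ gives $|g|\le9e^2b$ on $|p|\le\rho/\Lambda^2$. If $1/M$ lies in this disk, Schwarz's lemma gives $3b\le18e^2b\Lambda^2/(\rho M)$. Otherwise $M<\Lambda^2/\rho$. In both cases,

$$M\le45\Lambda^2/\rho.\tag{8}$$

**Step 4. The case $24b\le r_0$.** For $|p|\le1$, let $\vartheta$ have density $1+2\operatorname{Re}\sum_{j\ge1}p\,3^{-j}e^{-ij\vartheta}$ with respect to the uniform law on $[0,2\pi]$. This density is nonnegative. The variable $\xi=3\delta e^{i\vartheta}$ satisfies $\mathbb E\xi^j=p\delta^j$ for all $j\ge1$.

Comparing monomials shows that $g(p)=\mathbb EF(\xi_1,\dots,\xi_M)$ for independent copies of $\xi$. By (5) with $r=24b$, (7) holds with $\rho=1$ and $\Lambda=3+768b\sqrt{nL}$. Then (6) and (8) give $M\le CnLb^2$.

**Step 5. The case $24b>r_0$.** Here $L<(96b)^2n\le n$, so the RMSE hypothesis applies. Set

$$\rho=\frac{L}{16(96b)^2n}<\frac1{16},\qquad U_i=\prod_{t:a_t=i}(1+\delta X_t)-1>-1.$$

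Then $g(p)=\mathbb E_0[Y\prod_i(1+pU_i)]$. The product $\prod_i(1+\rho U_i)$ is the likelihood ratio of the mixture with parameter $\rho$. Under that mixture, $\|Y\|_2\le e^{2L}b+\delta$. By Cauchy–Schwarz,

$$|g(p)|^2\le(e^{2L}b+\delta)^2\;\mathbb E_0\prod_i\frac{|1+pU_i|^2}{1+\rho U_i}.$$

Let $|p|\le\rho$ and $\beta=2\operatorname{Re}p-\rho$, so that $|\beta|\le3\rho$. For $u>-1$,

$$\frac{|1+pu|^2}{1+\rho u}=1+\beta u+\frac{|p-\rho|^2u^2}{1+\rho u}\le\psi(u):=1+\beta u+\frac{4\rho u^2}{2+u}.$$

Since $u^2/(2+u)=u-2+4/(2+u)\ge|u|-2$, we have $\psi\ge1-8\rho\ge1/2$.

In terms of $Z=1+u$, the function $\psi$ is affine plus $16\rho/(1+Z)$. Under $\mathbb E_0$, a pull multiplies the chosen arm's $Z$ by $1\pm\delta$ with equal probabilities. The conditional mean of $1/(1+Z)$ then rises by

$$\frac{\delta^2Z^2}{(1+Z)\big((1+Z)^2-\delta^2Z^2\big)}\le\delta^2.$$

Whichever arm is chosen, the pull therefore multiplies $\prod_i\psi(U_i)$ by at most $1+32\rho\delta^2$ in conditional expectation. This product starts at $1$, so

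$$|g(p)|\le(e^{2L}b+8b)\,e^{16n\rho\delta^2}\le9be^{3L}.$$

Thus (7) holds with $\Lambda=3L$, and (8) again gives $M\le CnLb^2$. Undoing the normalization proves Theorem 2. ∎
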